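\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pr}[2]{\langle {#1} , {#2} \rangle}
\newcommand{\qedbox}{\hfill{\vrule height6pt width6pt depth0pt}\medskip}

\begin{document}

\title{A Short Proof of the Acceleration Bound for\\Randomized Kaczmarz via Johnson-Lindenstrauss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kaczmarz method solves a consistent linear system by enforcing one equation at a time. Eldar and Needell proposed choosing that equation greedily from a random sample, using scores computed after a Gaussian dimension reduction. Their main theorem quantifies how much one such step, taken from a fixed estimate, gains over a randomized Kaczmarz step. In this article we give a short, self-contained proof of that theorem with an explicit constant. We observe that the selection rule minimizes an unbiased estimator of the next squared error, and that this estimator is exactly a multiple of a chi-squared variable. One use of Jensen's inequality then gives the bound. The proof needs neither the Johnson-Lindenstrauss Lemma nor any approximation of inner products.
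\end{abstract}

\section{Introduction}

The Kaczmarz method~\cite{K37} is a classical solver for a consistent system $Ax=b$, where $A$ is an $m\times n$ matrix of full column rank with rows $a_1,\ldots,a_m$. An iteration picks an index $i$ and moves the estimate $x_k$ to the nearest point that satisfies the $i$th equation:
\begin{equation}\label{eq:step}
x_{k+1} = x_k + \frac{b[i] - \pr{a_i}{x_k}}{\|a_i\|_2^2}\,a_i.
\end{equation}
How quickly $x_k$ approaches the solution $x$ depends on the rule for picking $i$.

\subsection{Randomized Kaczmarz}

Strohmer and Vershynin~\cite{SV09} proved that the expected squared error decays exponentially when $i$ is drawn with probability proportional to $\|a_i\|_2^2$. This is the randomized Kaczmarz (RK) method. A single step does better if one samples $n$ rows and takes the one giving the longest move, but finding that row costs $n$ inner products of length $n$. Eldar and Needell~\cite{EN11} therefore compare the sampled rows after mapping them to $\mathbb{R}^d$ by a Gaussian matrix $\Phi$. They call the method Randomized Kaczmarz via Johnson-Lindenstrauss (RKJL). Their main result~\cite[Theorem 3.2]{EN11}, restated as Theorem~\ref{thm:main} below, says that for $d$ of order $\delta^{-2}\log n$, a step from a fixed estimate loses at most $2\delta$ against the best sampled row, and loses nothing against RK.

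Greedy selection has been studied extensively since. De Loera, Haddock and Needell~\cite{DHN17} and Haddock and Ma~\cite{HM21} analyze the exact greedy choice within a sample. Nutini et al.~\cite{N16} also allow an inexact choice, but take its accuracy as a hypothesis. We know of no earlier proof of the RKJL bound other than the original one.

\subsection{Modified approach}

The proof in~\cite{EN11} has three layers. The Johnson-Lindenstrauss Lemma~\cite{JL84} preserves distances, a polarization lemma converts this to inner products, and sets of mutually confusable rows control the effect of a wrong choice. To carry that argument out in full, one must also account for the random denominators in the scores, the passage from inner products to their squares, and the event that the embedding fails.

All of these steps can be avoided by looking at the error a move \textit{leaves behind} instead of the length of the move. For a homogeneous system, the error left by row $i$ is the distance from $x_k$ to the line spanned by $a_i$. RKJL picks the row that minimizes the distance from $\Phi x_k$ to the line spanned by $\Phi a_i$. The square of the second distance is exactly the square of the first times a normalized $\chi^2$ variable. The method thus takes the smallest of $n$ unbiased estimates, and the cost of doing so can be bounded in one line.

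The tools are standard, and only their application to RKJL is claimed as new. Choosing a nearest subspace or manifold from compressed data goes back at least to the smashed filter~\cite{D07}; see also~\cite{MR15}, and~\cite{S06} for sketched least squares. The $\chi^2$ law is the classical law of a residual sum of squares, recorded for Gaussian sketches in~\cite[eq.~(3)]{BA23}. The Jensen step is the usual maximal inequality~\cite[Section 2.5]{BLM13}, whose use for selection among noisy estimates appears in~\cite{RZ20} and~\cite[Lemma 1]{VBM26}. The comparison with RK and the count giving the weights $p_j$ are those of~\cite{EN11}. We derive everything we use, apart from textbook properties of the Gaussian and $\chi^2$ distributions.

Section~\ref{sec:imp} recalls the method, and Section~\ref{sec:just} gives the proof. Section~\ref{sec:ex}, which the proof does not use, shows why the estimate in the theorem must be fixed independently of $\Phi$.

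\section{Implementation and Runtime}\label{sec:imp}

We work under the standing assumptions of~\cite[Section 3]{EN11}. The system is real and homogeneous, so $b=0$ and $x=0$. The rows have unit norm, and $\|x_0\|_2\leq 1$, so every iterate lies in the unit ball. We take $m\geq n\geq 2$. Let $\Phi$ be a $d\times n$ matrix with i.i.d.\ centered Gaussian entries, and write $\alpha_i=\Phi a_i$.

\bigskip
\noindent\textsc{One iteration of RKJL~\cite{EN11}}

\nopagebreak
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{description}
\item[Select:] Independently of $\Phi$, draw $n$ indices uniformly without replacement. Let $\cL$ be the set drawn and $l$ the first index drawn. Let $J$ maximize, over $i\in\cL$, the score
$$
\gamma_i = \frac{|\pr{\alpha_i}{\Phi x_k}|}{\|\alpha_i\|_2},
$$
with ties going to the smallest index.
\item[Test:] Keep $l$ if $|\pr{a_l}{x_k}|>|\pr{a_J}{x_k}|$, and keep $J$ otherwise.
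\item[Project:] Apply~\eqref{eq:step} with the index kept.
\end{description}
}}
\bigskip

\noindent\textbf{Remarks. 1.} Sampling without replacement is the model under which the weights $p_j$ are computed in~\cite{EN11}. Other models are discussed after Theorem~\ref{thm:main}.

\textbf{2.} Rescaling $\Phi$ multiplies all the scores by the same number, so we may choose the variance of its entries freely.

\textbf{3.} Once the vectors $\alpha_i$ are stored, an iteration takes $\bigO(nd)$ operations.

\section{Analytical Justification}\label{sec:just}

Fix a vector $x_k$ with $\|x_k\|_2\leq 1$. Suppose $d\geq2$ (the case $d=1$ is trivial; see Remark 1 below), put $\nu=d-1$, and give the entries of $\Phi$ variance $1/\nu$. Define
$$
r_i = \|x_k\|_2^2 - |\pr{a_i}{x_k}|^2
\qquad\text{and}\qquad
s_i = \|\Phi x_k\|_2^2 - \gamma_i^2 .
$$
By Pythagoras, $r_i\in[0,1]$ is the squared error after a step with row $i$. Since $J$ maximizes $\gamma_i$ over $\cL$, it minimizes $s_i$ over $\cL$. Our only lemma relates the two quantities.

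\begin{lemma}\label{lem:chi}
Each $s_i$ has the distribution of $r_i\chi^2_\nu/\nu$. In particular, $\E s_i=r_i$, and $\E e^{t(r_i-s_i)}\leq e^{t^2/\nu}$ for all $t\geq0$.
\end{lemma}

\noindent\textit{Proof.}
Let $y=x_k-\pr{a_i}{x_k}a_i$, so that $y\perp a_i$ and $\|y\|_2^2=r_i$. Let $P$ be the orthogonal projection of $\mathbb{R}^d$ onto $\alpha_i^\perp$, which almost surely has rank $\nu$. Since $P\Phi a_i=0$,
$$
s_i=\|P\Phi x_k\|_2^2=\|P\Phi y\|_2^2 .
$$
As $y\perp a_i$, the vector $\Phi y\sim N(0,\frac{r_i}{\nu}I_d)$ is independent of $\Phi a_i$, and hence of $P$. This gives the distribution of $s_i$ and its mean. The $\chi^2$ moment generating function and the inequality $\log(1+u)\geq u-u^2/2$ for $u\geq0$ then give
$$
\E e^{t(r_i-s_i)} = e^{tr_i}\Big(1+\frac{2tr_i}{\nu}\Big)^{-\nu/2}\leq e^{t^2r_i^2/\nu}\leq e^{t^2/\nu}.
$$
\qedbox

We can now prove the theorem of Eldar and Needell, with their constant $C$ equal to $2$.

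\begin{theorem}\label{thm:main}
Let $x_{k+1}$ and $x_{k+1}^*$ be obtained from the fixed estimate $x_k$ by one step of RKJL and one step of RK, respectively. Label the rows so that the numbers $\gamma_j^*=|\pr{a_j}{x_k}|^2$ are non-increasing. If $\delta>0$ and $d\geq 2\delta^{-2}\log n$, then
\begin{equation}\label{eq:main}
\E \|x_{k+1} - x\|_2^2 \leq \min\left[\E\|x_{k+1}^*-x\|_2^2 - \sum_{j=1}^m \Big(p_j - \frac{1}{m}\Big)\gamma_j^* + 2\delta,\quad \E\|x_{k+1}^*-x\|_2^2\right].
\end{equation}
Here $p_j=\binom{m-j}{n-1}\big/\binom{m}{n}$, which is zero for $j>m-n+1$. These weights sum to one and satisfy $p_1\geq\cdots\geq p_m=0$.
\end{theorem}

\noindent\textit{Proof.}
The Test step gives $\|x_{k+1}-x\|_2^2=\min(r_J,r_l)$. The index $l$ is uniform, as is the index used by RK, so
\begin{equation}\label{eq:rk}
\E r_l=\E\|x_{k+1}^*-x\|_2^2=\|x_k\|_2^2-\frac1m\sum_{j=1}^m\gamma_j^* .
\end{equation}
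This proves the second bound in~\eqref{eq:main}.

For the first bound, hold $\cL$ fixed and let $I=\min\cL$ be the best sampled row. Since $s_J\leq s_I$, Lemma~\ref{lem:chi} gives $\E_\Phi s_J\leq r_I$. By Jensen's inequality and the lemma with $t=\nu\delta$,
$$
\E_\Phi (r_J-s_J)\;\leq\;\frac1t\log\sum_{i\in\cL}\E_\Phi\, e^{t(r_i-s_i)}\;\leq\;\frac{\log n}{\nu\delta}+\delta\;\leq\;2\delta,
$$
where we used $\nu\geq d/2\geq\delta^{-2}\log n$. Adding the two inequalities yields $\E_\Phi r_J\leq r_I+2\delta$.

Exactly $\binom{m-j}{n-1}$ of the $\binom mn$ possible sets $\cL$ have least element $j$, so $\Prob(I=j)=p_j$. The stated properties of the weights are now evident, and averaging over $\cL$ gives
$$
\E\|x_{k+1}-x\|_2^2\;\leq\;\E r_J\;\leq\;\|x_k\|_2^2-\sum_{j=1}^m p_j\gamma_j^*+2\delta .
$$
By~\eqref{eq:rk}, this is the first bound in~\eqref{eq:main}.
\qedbox

\noindent\textbf{Remarks. 1.} If $d=1$, the hypothesis forces $\delta>1$. The minimum in~\eqref{eq:main} is then its second entry, and the proof of that bound uses nothing about $\Phi$.

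\textbf{2.} Apart from $2\delta$, every term of~\eqref{eq:main} scales quadratically with $x_k$. Applying the theorem to $x_k/\|x_k\|_2$, for $x_k\neq0$, therefore improves $2\delta$ to $2\delta\|x_k\|_2^2$. Letting $\delta\to0$ recovers~\cite[Corollary 3.3]{EN11}.

\textbf{3.} The inequality $\E_\Phi r_J\leq r_I+2\delta$ holds for every nonempty set $\cL$ of at most $n$ rows, and rescaling a row changes neither its score nor its hyperplane. The proof thus also covers unequal row norms and any sampling scheme, with or without replacement, that is independent of $\Phi$ and whose first draw has the RK distribution. One uses normalized rows in $\gamma_j^*$ and in the Test step, sets $p_j=\Prob(I=j)$, and replaces $1/m$ by $\Prob(l=j)$.

\medskip

The expectation in Theorem~\ref{thm:main} is over both the sample and $\Phi$. The statement in~\cite{EN11} can also be read with $\Phi$ frozen at a typical value and only the sample averaged. That version follows from the same lemma.

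\begin{corollary}\label{cor:frozen}
Fix $x_k$ in the unit ball, $\delta>0$ and $d\geq2$. Outside a set of matrices $\Phi$ of probability at most $\sqrt n\,e^{-\nu\delta^2/6}$, inequality~\eqref{eq:main} holds with the expectations taken over the sampled rows alone. This probability is at most $1/n$ when $d\geq18\delta^{-2}\log n$.
\end{corollary}

\noindent\textit{Proof.}
As above, it suffices that $\E_\cL D\leq2\delta$, where $D=r_J-r_I$. Since $D\leq1$, we may assume $\delta<1/2$. Take $t=\nu\delta/3$. Lemma~\ref{lem:chi} gives $\E e^{t(r_J-s_J)}\leq ne^{t^2/\nu}$. Because $-\log(1-u)\leq u+u^2$ on $[0,1/2]$, it also gives
$$
\E_\Phi\, e^{t(s_I-r_I)}=e^{-tr_I}\Big(1-\frac{2tr_I}{\nu}\Big)^{-\nu/2}\leq e^{2t^2/\nu}.
$$
Now $D\leq(r_J-s_J)+(s_I-r_I)$, so the inequalities of Markov, Jensen and Cauchy-Schwarz yield
$$
\Prob_\Phi\big(\E_\cL D>2\delta\big)\leq e^{-t\delta}\,\E e^{tD/2}\leq\sqrt n\,e^{-t\delta+3t^2/(2\nu)}=\sqrt n\,e^{-\nu\delta^2/6}.
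$$
\qedbox

\section{An Example}\label{sec:ex}

Theorem~\ref{thm:main}, like the original statement, concerns one step from a fixed estimate. We close by showing that fixing $x_k$ cannot mean conditioning on an iterate produced with the same $\Phi$. Under that reading the first bound is false, however large $d$ is.

Let $A$ be the $n\times n$ identity with $n\geq4$, let $d\geq2$, and let $x_0=(a_1+a_2)/\sqrt2$. Every sample contains all the rows, so $p_1=1$, and $J$ is determined by $\Phi$ and the current estimate. Almost surely neither $\alpha_1$ nor $\alpha_2$ is parallel to $\Phi x_0$, while the independent vector $\alpha_3$ can be arbitrarily close to that direction. So with positive (though small) probability the first iteration has $J\geq3$ and $l\geq3$, which is precisely the event $x_1=x_0$. On this event the second iteration finds the same $J$, and makes progress only if its new index $l$ is $1$ or $2$. Hence
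$$
\E\big[\,\|x_2-x\|_2^2 \;\big|\; x_1=x_0\,\big]=1-\frac1n\geq\frac34 .
$$
The first entry of the minimum in~\eqref{eq:main} equals $\frac12+2\delta$, which is smaller whenever $\delta<1/8$.

Along a run, the second bound in~\eqref{eq:main} holds at every iteration, and so does the first if $\Phi$ is redrawn each time. Suppose instead that one $\Phi$ is reused from a fixed $x_0$. Given the samples, the iterates $x_0,\ldots,x_{K-1}$ lie among at most $n^K$ points that do not depend on $\Phi$. By a union bound, the conclusion of Corollary~\ref{cor:frozen} holds at all of these iterates except with probability at most $n^{K+1/2}e^{-\nu\delta^2/6}$. We do not claim that $d=\bigO(\delta^{-2}\log n)$ suffices for $K$ of order $n$. Uniformity of that kind is asserted in the auxiliary Lemma 3.1 of~\cite{EN11}, but the argument given there does not establish it, because it applies the Johnson-Lindenstrauss Lemma to a set of points that depends on $\Phi$.

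\end{document}
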